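# Log-Normal Tails and Score-Error Accumulation in First-Order Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A score network is trained under the forward marginals, but a discretized sampler evaluates it under a different law. We determine the cost of this mismatch for first-order samplers on a uniform log-SNR grid. We first prove a sharp, dimension-free inequality: for every data distribution, exact-score DDIM started from the true marginal has density at most an explicit $q$-exponential of the true log-density. We then take data in the unit ball of $\mathbb R^d$, a fixed step ratio, and $K\to\infty$ steps ending at noise level $\sigma$, with $d\le e^{o(K)}$. When $d=o(K)$, the worst-case probability of landing a small fixed distance from the support is $\sigma^{(1+o(1))K}$ for both DDPM and DDIM. For DDPM it becomes $\sigma^{(1/2+o(1))K}$ when $d\ge K$. For DDIM it becomes $\sigma^{o(K)}$ when $d\ge K^2$. The same rates govern the worst-case squared Wasserstein effect of a 1-Lipschitz score error whose $L^2$ size is exponentially small in $\sigma^{-2}$, with matching bounds in the first two cases and a lower bound in the third.

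## 1. Introduction

Convergence theorems for diffusion models usually compare the learned sampler with the true reverse process. They bound the sum of a discretization error and a score estimation error (Chen et al., 2023; Benton et al., 2024). He et al. (2026) isolate the second effect by comparing the learned sampler with the *oracle sampler*, which takes the same discrete steps with the exact score. They assume that the score error is Lipschitz and has size $\varepsilon$ in $L^2$ of the forward marginals. For arbitrary data they state a bound on $W_2^2$ proportional to $\varepsilon^2$.

We ask for the best bound possible in that setting. The answer depends on how often the oracle sampler visits regions where the forward marginals have almost no mass, since the error is essentially unconstrained there. These visits are also the source of the samples between modes known as hallucinations (Aithal et al., 2024).

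Existing estimates do not resolve such probabilities at a fixed step size. Total variation bounds leave an additive term polynomial in $1/K$ (Li et al., 2024; Li & Yan, 2025). The one-step coverage estimate of Chen et al. (2026, Appendix E.1) needs steps that shrink with the failure probability. Zhou (2026) shows that small forward error does not imply Wasserstein stability, using superlinear errors or families without uniform Lipschitz bounds. Our errors are uniformly 1-Lipschitz.

The closest work on off-support mass is that of Ashiq et al. (2026), who study trapping near the midpoint of two modes, and the preprint *Off-Support Geometry of Few-Step Diffusion and Flow Matching*, which includes a symmetric-mode analysis of Euler steps and a density-ratio identity. We do not claim the midpoint mechanism as new. To our knowledge, the matching bounds over all data distributions and their dependence on dimension are new.

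Our contributions, all for uniform log-SNR grids, are as follows.

- We give the best possible pointwise bound on the DDIM density in terms of the true density, uniformly over the data and the number of steps (Theorem 3.5).
- In low dimension, for bounded data and step ratio $\lambda$, the worst-case $W_2^2$ is $\exp\big(-(\log\log\frac1\varepsilon)^2/(2\log\lambda)\big)$, up to a factor $e^{O(Kd)}$ and over the range (5) below (Theorem 3.7). Two atoms are extremal.
- In high dimension, stochastic samplers keep exactly half of this exponent (Theorem 3.10), while DDIM loses it to leading order (Theorem 3.11). This separates the worst-case hallucination rates of DDPM and DDIM with exact scores.

## 2. Preliminaries

**Forward Process.** Let $X\sim\mu$ on $\mathbb R^d$, and let $p_t$ be the density of $\mu*\mathcal N(0,tI)$. This is the variance-exploding (VE) process indexed by its variance. Except in Theorem 3.5, $\mu$ is supported in the unit ball.

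**Sampling Methods.** Fix $\lambda>1$, and put $t_k=\lambda^{-k}$ and $\sigma=\sqrt{t_K}$. The oracle sampler starts from $y_0\sim\mathcal N(0,I)$ and iterates

$$y_{k+1}=y_k+b\,t_k\nabla\log p_{t_k}(y_k)+c\sqrt{t_{k+1}}\,\xi_k,\qquad 0\le k<K,\tag{1}$$

with independent standard Gaussian vectors $\xi_k$. Here $0<b<1$ and $c\ge0$. Set

$$\gamma=\sqrt\lambda\,(1-b),\qquad \beta=\sqrt\lambda\,b,\qquad a=\beta/\gamma .$$

We consider two types of sampler.

- **DDIM** (Song et al., 2021) has $c=0$ and $\gamma=1$, so $a=\beta=\sqrt\lambda-1$.
- A **stochastic sampler** has $c>0$ and $\gamma\le1$. This includes DDPM (Ho et al., 2020), with $b=c^2=1-1/\lambda$, and Euler–Maruyama, with $b=1-1/\lambda$ and $c^2=\lambda-1$.

The VE-SDE update of He et al. is Euler–Maruyama with the score indexed at the lower end of each step. It has $b=\lambda-1$ and is a stochastic sampler for $\lambda<2$.

**Score Estimation.** The perturbed sampler $\hat y_k$ starts from $y_0$ and follows (1) with $\nabla\log p_{t_k}+e_k$ in place of the score.

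**Notation.** Constants in $O(\cdot)$, and the meaning of "$K$ large", depend only on $(\lambda,b,c)$. Coordinates are written $z^{(j)}$ and basis vectors $\mathbf e_j$.

## 3. Main Results

We use the assumption of He et al. with constant time profiles.

**Assumption 3.1** (Score error). Each $e_k:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and satisfies $\int|e_k|^2p_{t_k}\le\varepsilon^2$.

**Definition 3.2** (Worst-case quantities). For a given sampler, $K$ and $d$, let

$$\mathcal H(u)=\sup_\mu\mathbb P\big(\operatorname{dist}(y_K,\operatorname{supp}\mu)\ge\sigma\sqrt u\big),\qquad \mathcal W(u)=\sup_{\mu,e}W_2^2\big(\mathcal L(\hat y_K),\mathcal L(y_K)\big).$$

The second supremum is over errors satisfying Assumption 3.1 with $\varepsilon=e^{-u}$.

**Definition 3.3** (Depth). Put $z_k=y_k/\sqrt{t_k}$ and $X_k=X/\sqrt{t_k}$. The *depth* of a point $z$ at step $k$ is

$$U_k(z)=-\log\mathbb E\,e^{-|z-X_k|^2/2}\ge0.$$

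Let $D_k(z)$ be the distance from $z$ to the support of $X_k$, so that $D_k^2\le2U_k$.

Let $m$ and $\Gamma$ be the mean and covariance of $X_k$ under the posterior proportional to $e^{-|z-X_k|^2/2}d\mu$. Write $w=z-m$ and $g=\operatorname{tr}\Gamma$. Then $\nabla U_k=w$ and $\nabla m=\Gamma$, and (1) becomes

$$z_{k+1}=F_k(z_k)+c\,\xi_k,\qquad F_k(z)=\gamma z+\beta m(z).$$

For data in the unit ball, every $F_k$ with $k<K$ is $J$-Lipschitz, where $J=1+\beta\lambda^K$.

**Lemma 3.4** (Depth recursion). *For every $\mu$, the map $F_k$ is a diffeomorphism, and*

$$|w|^2+g\le2U_k,\qquad U_{k+1}\circ F_k\le U_k+\tfrac{\lambda-1}{2}\,g,\qquad \det\nabla F_k\ge\gamma^d(1+ag).\tag{2}$$

*In particular, $\sqrt{2U_k+B^2}$ is 1-Lipschitz for every $B\ge0$.*

Thus the drift can increase depth only where $g$ is large, and there it also dilutes the sampler's density. The exchange rate is given by Euler's $q$-exponential,

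$$\mathcal E(u)=\prod_{j\ge1}\big(1+2a\lambda^{-j}u\big),\qquad \mathcal E(\lambda u)=(1+2au)\,\mathcal E(u).\tag{3}$$

Replacing each $\log(1+x)$ by $(\log x)_+$ changes $\log\mathcal E$ by $O(1)$. Hence, for $u\ge2$,

$$\log\mathcal E(u)=\Lambda(u)+O(\log u),\qquad \Lambda(u):=\frac{(\log u)^2}{2\log\lambda}.\tag{4}$$

Theorems 3.7, 3.10 and 3.11 concern the range

$$K\text{ large},\qquad K^{40}d\le u\le\lambda^{K-1}/64.\tag{5}$$

The exponent 40 is not optimized. The main example is $u=\delta^2/\sigma^2$ for a fixed distance $\delta\le1/(8\sqrt\lambda)$. There $e^{-\Lambda(u)}=\sigma^{K+O(1)}$, which gives Table 1.

*Table 1.* Worst-case rates at $u=\delta^2/\sigma^2$, as $K\to\infty$ with $d\le e^{o(K)}$.

| Sampler | Dimension | $\mathcal H(u)$ and $\mathcal W(u)$ |
|---|---|---|
| DDIM or stochastic | $d=o(K)$ | $\sigma^{(1+o(1))K}$ (Thm. 3.7) |
| Stochastic | $d\ge K$ | $\sigma^{(1/2+o(1))K}$ (Thm. 3.10) |
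| DDIM | $d\ge K^2$ | at least $\sigma^{O(\log K)}$ (Thm. 3.11) |

Proofs are in Appendix A.

### 3.1. A Pointwise Bound for DDIM

Let $f_k$ be $(2\pi)^{d/2}$ times the density of $z_k$. A sampler with no discretization error would have $f_k=e^{-U_k}$.

**Theorem 3.5** (Sharp density bound). *Let $\mu$ be any probability measure on $\mathbb R^d$, and start DDIM from $y_0\sim p_{t_0}$. Then*

$$f_k(z)\le\frac1{\mathcal E(U_k(z))}\qquad\text{for all }k\text{ and }z.$$

*For every $d$ and $u\ge0$, the supremum of $f_k(z)$ over all $(\mu,k,z)$ with $U_k(z)=u$ equals $1/\mathcal E(u)$.*

*Remark* 3.6. The inequality $\log(1+x)\ge x-x^2/2$ gives $1/\mathcal E(u)\le e^{-u}e^{a(u+u^2)/2}$. So DDIM is dominated by a constant multiple of the true marginal down to depth $a^{-1/2}$. At large depth, (4) shows that the Gaussian tail is replaced by a log-normal one.

### 3.2. Low Dimension

**Theorem 3.7.** *Assume (5) and $d\le K$. For DDIM and for every stochastic sampler,*

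$$\log\mathcal H(u)=-\Lambda(u)+O(Kd),\qquad \log\mathcal W(u)=-\Lambda(u)+O(Kd).$$

*The lower bounds are attained by two atoms of equal weight.*

*Remark* 3.8. In fixed dimension, $e^{O(Kd)}$ is polynomial in the noise range $t_0/t_K$. On our grid, stopped at $t_K$, the bounds stated in Theorems 3.7 and 3.12 of He et al. have the forms $e^{O(K)}\varepsilon$ and $e^{O(K)}\varepsilon^2$. No bound of the form $e^{\operatorname{poly}(K)}\varepsilon^\alpha$ with $\alpha>0$ can hold, even for $d=1$: at $\varepsilon=\exp(-\lambda^{K-1}/64)$ we have $\mathcal W\ge e^{-O(K^2)}$. Their argument applies estimates valid under $p_{t_k}$ to the oracle iterate, whose law is different. Theorem 3.7 gives the dependence on $\varepsilon$ that their assumption does imply.

### 3.3. Stochastic Samplers in High Dimension

The proof of Theorem 3.7 integrates a density bound, and the volume factor destroys it when $d$ is comparable to $K$. Injected noise allows a different argument, which is valid for every step size.

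**Theorem 3.9** (Log-normal moments). *Consider a stochastic sampler, and put $\bar c=\max(c,1/c)$. For every $\mu$ in the unit ball, all integers $d,K,n\ge1$, and $k\le K$,*

$$\big\|\sqrt{2U_k(z_k)}\big\|_{L^n}\le16\,\bar c\,K\sqrt{d+n}\;\lambda^{(n+3)/4}.$$

*In particular, for every $\delta>0$,*

$$\mathbb P\big(\operatorname{dist}(y_K,\operatorname{supp}\mu)\ge\delta\big)\le\Big(16\,\bar c\,\lambda^{3/4}K\sqrt{(d+K)\sigma}\,/\delta\Big)^K.$$

This gives only half of the low-dimensional exponent. The next result shows that the loss is real.

**Theorem 3.10.** *Assume (5) and $d\ge K$. For every stochastic sampler,*

$$\log\mathcal H(u)=-\tfrac12\Lambda(u)+O(K\log d),\qquad\log\mathcal W(u)=-\tfrac12\Lambda(u)+O(K\log d).$$

The factor $\frac12$ has a geometric explanation. Between atoms at $\pm r$, the slab on which the posterior is undecided has width $1/r$, and one step stretches it to width $r$. Remaining in the same slab therefore costs a factor $r^{-2}$ per step. With $K$ dimensions, the data can present a slab in an unstretched direction at every step, at cost $r^{-1}$.

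### 3.4. DDIM in High Dimension

**Theorem 3.11.** *Assume (5) and $d\ge K^2$. For DDIM,*

$$\mathcal H(u)\ge e^{-O(K\log K)},\qquad\mathcal W(u)\ge e^{-O(K\log K)}.$$

*Remark* 3.12. Every DDIM step expands distances in the variable $z$. Nevertheless, three steps can narrow the marginal law of one coordinate by moving its leading digit to a spare coordinate. Our data distribution uses this to fit each coordinate to its slab in advance. Theorem 3.9 shows that injected noise prevents such narrowing. Both high-dimensional examples use atoms of extremely small weight, and distance is measured to the full support, including those atoms.

## 4. Numerical Illustration

Table 2 evaluates (3) for DDIM when each step halves the noise standard deviation ($\lambda=4$, $a=1$). By the proof of Theorem 3.5, the last column is the normalized density at the midpoint of two equal atoms, in the limit of a long run.

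*Table 2.* True and sampled densities at the midpoint.

| Distance to each atom | $u$ | True, $e^{-u}$ | DDIM, $1/\mathcal E(u)$ |
|---|---|---|---|
| $4\sigma$ | 8 | $3.4\times10^{-4}$ | $7.4\times10^{-2}$ |
| $8\sigma$ | 32 | $1.3\times10^{-14}$ | $4.3\times10^{-3}$ |
| $16\sigma$ | 128 | $2.6\times10^{-56}$ | $6.7\times10^{-5}$ |

## 5. Conclusion

On a uniform log-SNR grid, the worst-case effect of a very small score error is set by the mass that the oracle sampler places far from the data. We found the leading exponent of this mass in three regimes. In low dimension it does not depend on whether the sampler injects noise. In high dimension, noise preserves half of it.

**Future Work.** We do not determine the exponent when $d/K$ is a constant below one, or for DDIM when $d$ lies between $K$ and $K^2$. Our results also do not cover updates with $\gamma>1$, such as the Euler probability-flow step in the variable $t$, nor the variance-preserving exponential integrator or higher-order samplers.

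## A. Proof of Main Results

*Proof of Lemma 3.4.* We use the free-energy argument familiar from EM (Neal & Hinton, 1998). The first inequality is standard in empirical Bayes (cf. Jiang & Zhang, 2009). The Gibbs variational formula states that

$$U_k(z)=\min_\nu\Big\{\mathrm{KL}(\nu\|\mu)+\tfrac12\mathbb E_\nu|z-X_k|^2\Big\},$$

with the minimum attained at the posterior $\pi$. Thus $U_k=\mathrm{KL}(\pi\|\mu)+\frac12(|w|^2+g)$. This proves the first inequality and, since $\nabla U_k=w$, the Lipschitz claim.

We have $F_k(z)-X_{k+1}=\gamma w+\sqrt\lambda\,(m-X_k)$. Using the same $\pi$ as a competitor at step $k+1$ gives

$$U_{k+1}(F_k(z))\le\mathrm{KL}(\pi\|\mu)+\tfrac12(\gamma^2|w|^2+\lambda g)\le U_k(z)+\tfrac{\lambda-1}2g.$$

Finally, $\nabla F_k=\gamma(I+a\Gamma)\succeq\gamma I$, so $F_k$ is a diffeomorphism, and $\det(I+a\Gamma)\ge1+ag$. $\square$

*Proof of Theorem 3.5.* As in Li et al. (2024), we follow the density through the Jacobian of each step. The key estimate, valid for every sampler, is

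$$\mathcal E\big(u+\tfrac{\lambda-1}2g\big)\le(1+ag)\,\mathcal E(u),\qquad0\le g\le2u.\tag{6}$$

The left side is convex in $g$, because $\mathcal E$ has nonnegative Taylor coefficients. The right side is affine in $g$. They agree at $g=0$ and, by (3), at $g=2u$. This proves (6).

Let $M_k=\sup_z f_k(z)\mathcal E(U_k(z))$, and let $\bar f_{k+1}$ be the normalized density of $F_k(z_k)$. By change of variables, (2) and (6),

$$\bar f_{k+1}(F_k(z))\;\mathcal E\big(U_{k+1}(F_k(z))\big)\le\gamma^{-d}f_k(z)\,\mathcal E(U_k(z))\le\gamma^{-d}M_k.\tag{7}$$

For DDIM this says $M_{k+1}\le M_k$. Also $f_0=e^{-U_0}$ and $\log\mathcal E(u)\le2au/(\lambda-1)\le u$, so $M_0\le1$.

For sharpness, let $\mu$ be uniform on $\pm\sqrt{2ut_k}\,\mathbf e_1$. At every step the origin is fixed, $\Gamma$ has rank at most one there, $g=2U$, and the depth is multiplied by $\lambda$. So the first inequality in (7) is an equality at the origin. Hence $U_k(0)=u$ and

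$$f_k(0)\,\mathcal E(u)=e^{-ut_k}\mathcal E(ut_k)\to1\qquad(k\to\infty).\qquad\square$$

*Proof of Theorem 3.9.* Put $N=\sqrt{d+n}$, $B=\bar cKN$ and $\omega=1+1/K$. A standard Gaussian vector satisfies $\|\xi\|_{L^n}\le N$.

Write $z_k=\bar z_k+c_k\xi$ with $\xi$ independent of $\bar z_k$. Here $(\bar z_0,c_0)=(0,1)$, and $(\bar z_k,c_k)=(F_{k-1}(z_{k-1}),c)$ for $k\ge1$. Let $R_k$ and $S_k$ be the values of the function $R=\sqrt{2U_k+B^2}$ at $z_k$ and at $\bar z_k$.

Fix an integer $1\le p\le n$ and condition on $\bar z_k$. Since $R$ is 1-Lipschitz and at least $B$,

$$\|R_k\|_{L^p}\le S_k+\bar cN\le\omega S_k.\tag{8}$$

For $x\in[0,1]$ we have $(1+(\lambda-1)x)^{p/2}\le1+\lambda^{(p+1)/2}x$. This follows from convexity if $p\ge2$, and from the tangent bound if $p=1$. Taking $x=g/R_k^2$ and using (2),

$$S_{k+1}^p\le R_k^p+\lambda^{(p+1)/2}R_k^{p-2}g(z_k).\tag{9}$$

To control the last term, compute

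$$\operatorname{div}(R^{p-2}w)=R^{p-2}(d-g)+(p-2)R^{p-4}|w|^2 .$$

All terms have polynomial growth, so Gaussian integration by parts applies. Using $|w|\le R$ and $d+p\le NR$, then Hölder's inequality and (8), we get

$$\mathbb E[R_k^{p-2}g]\le(d+p)\,\mathbb ER_k^{p-2}+c_k^{-1}\mathbb E\big[|\xi|R_k^{p-1}\big]\le2\bar cN(\omega S_k)^{p-1}.\tag{10}$$

Remove the conditioning and set $s_p(k)=\omega^{-kp}\,\mathbb ES_k^p$. By (8)–(10),

$$s_p(k+1)\le s_p(k)+2\bar cN\lambda^{(p+1)/2}s_{p-1}(k).$$

Let $A_p=\max_{k\le K}s_p(k)$, so that $A_0=1$. Since $2U_0(0)\le1$, we have $S_0\le2B$, and therefore $s_p(0)\le2BA_{p-1}$. Summing over $k$ gives $A_p\le4B\lambda^{(p+1)/2}A_{p-1}$. Thus $A_n^{1/n}\le4B\lambda^{(n+3)/4}$.

By (8), $\|R_k\|_{L^n}\le\omega^{K+1}A_n^{1/n}$, and $\omega^{K+1}\le4$. This proves the moment bound. The tail bound is Markov's inequality with $n=K$, since $\operatorname{dist}(y_K,\operatorname{supp}\mu)\le\sigma\sqrt{2U_K(z_K)}$ and $\lambda^{K/4}=\sigma^{-1/2}$. $\square$

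From now on assume (5). Multiplying $u$ by a constant changes $\Lambda(u)$ by $O(K)$, and $\Lambda(u)=O(K^2)$. Define

$$v=\frac u4,\qquad\mathcal T=\sup_\mu\max_{k\le K}\mathbb E\big[U_k(z_k);\,U_k(z_k)\ge v\big],$$

$$P(\mu)=\mathbb P\big(D_k(z_k)\ge4\sqrt u\ \text{ for }k=K-1,K\big).$$

Since $D_K^2\le2U_K$, the definitions and Lemmas B.1 and B.2 give, whenever $P(\mu)\ge e^{-K^3}$,

$$P(\mu)\le\mathcal H(u)\le\mathcal T,\qquad e^{-O(K)}\frac{P(\mu)^2}{\min(1,\mathcal T)}\le\mathcal W(u)\le e^{-u/2}+16K^3\mathcal T.\tag{11}$$

The term $e^{-u/2}$ is at most $e^{-\Lambda(u)}$. It remains to bound $\mathcal T$ above and $P(\mu)$ below.

*Proof of Theorem 3.7.* The function $x\mapsto\log(1+sx^2)$ is $\sqrt s$-Lipschitz. So $\log\mathcal E(U_k)$ is $\ell$-Lipschitz, with $\ell=\sum_{j\ge1}(a\lambda^{-j})^{1/2}$. Convolving (7) with the noise gives

$$M_{k+1}\le\gamma^{-d}\,\mathbb Ee^{\ell c|\xi|}\,M_k\le e^{O(d)}M_k.$$

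Also $M_0\le\sup_ze^{-|z|^2/2+\ell(|z|+1)}=O(1)$. Hence $f_k\le e^{O(Kd)}/\mathcal E(U_k)$.

For $i\ge0$, the shell $\{\lambda^iv\le U_k<\lambda^{i+1}v\}$ lies in the ball of radius $2\lambda^{(K+i)/2}$. Since $2av\ge1$, (3) gives $\mathcal E(\lambda^iv)\ge\lambda^{i(i-1)/2}\mathcal E(v)$. Summing over shells,

$$\mathcal T\le\frac{e^{O(Kd)}}{\mathcal E(v)}\sum_{i\ge0}\lambda^{i(1+d/2)-i(i-1)/2}\le e^{-\Lambda(u)+O(Kd)},$$

because the sum is $e^{O(d^2)}$ and $d\le K$. Lemma C.1 provides two atoms with $P(\mu)\ge e^{-\Lambda(u)-O(K)}$. Apply (11). $\square$

*Proof of Theorem 3.10.* Take $n=\lceil\log_\lambda v\rceil$, so that $2\le n\le K\le d$. By Theorem 3.9,

$$\mathcal T\le v\Big(16\bar cK\sqrt{d+n}\,\lambda^{(n+3)/4}v^{-1/2}\Big)^n\le e^{-\Lambda(u)/2+O(K\log d)}.$$

Combine this with Lemma C.3 and (11). $\square$

*Proof of Theorem 3.11.* Combine Lemma C.4 with (11), using $\min(1,\mathcal T)\le1$. $\square$

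## B. Useful Lemmas

**Lemma B.1** (From depth to stability). $\mathcal W(u)\le e^{-u/2}+16K^3\mathcal T$.

*Proof.* Couple the samplers synchronously. Let $\Delta_k=\hat y_k-y_k$ and $U^*=\max_{k<K}U_k(z_k)$. Following the bad-set idea of Lee et al. (2022), we split according to whether $U^*\le u$.

We have $f_k\le e^{O(d)}$. For $c>0$ this follows from the Gaussian convolution, and for DDIM from $\det\nabla F_k\ge1$. The true normalized density is $e^{-U_k}$, so

$$\mathbb E\big[|e_k(y_k)|^2;\,U_k(z_k)\le u\big]\le e^{O(d)}e^u\varepsilon^2=e^{O(d)-u}.$$

Also $|\Delta_{k+1}|\le(J+1)|\Delta_k|+|e_k(y_k)|$. Therefore

$$\mathbb E\big[|\Delta_K|^2;\,U^*\le u\big]\le e^{O(K^2+d)-u}\le e^{-u/2}.$$

For the other event, the denoiser $y+t_k\nabla\log p_{t_k}(y)$ takes values in the unit ball. Hence

$$|\Delta_{k+1}|\le(1-b)|\Delta_k|+2b+b\big(|\Delta_k|+|e_k(y_k)|\big)\le|\Delta_k|+2+|e_k(y_k)|.$$

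Comparing $y$ with a sample from $p_{t_k}$ gives $|e_k(y)|\le2+\sqrt d+|y|$. Moreover $|y_k|\le1+\sqrt{2U^*}$ for $k<K$. On $\{U^*>u\}$ we obtain

$$|\Delta_K|\le K\big(5+\sqrt d+\sqrt{2U^*}\big)\le4K\sqrt{U^*}.$$

Finally, $\mathbb E[U^*;U^*>u]\le K\mathcal T$. $\square$

**Lemma B.2** (From off-support mass to instability). *If $P(\mu)\ge e^{-K^3}$, then $\mathcal W(u)\ge e^{-O(K)}P(\mu)^2/\min(1,\mathcal T)$.*

*Proof.* Put $\rho=\sqrt u$ and define the $J$-Lipschitz function

$$h(z)=\min\big\{1,\ (D_{K-1}(z)-3\rho)_+,\ (D_K(F_{K-1}(z))-3\rho)_+\big\}.$$

Let $e_k=0$ for $k<K-1$, and let

$$e_{K-1}(y)=J^{-1}\lambda^{-K/2}\,h\big(y/\sqrt{t_{K-1}}\big)\,\mathbf e_1.$$

This error is 1-Lipschitz. By Gaussian concentration and $\rho\ge\sqrt d$, its squared $L^2(p_{t_{K-1}})$ norm is at most $\mathbb P(|\xi|\ge3\rho)\le e^{-2u}$. So Assumption 3.1 holds. In normalized coordinates,

$$\hat z_K=z_K+\tau h(z_{K-1})\mathbf e_1,\qquad e^{-O(K)}\le\tau\le1.$$

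By (5), $\eta:=\mathbb P(c|\xi|>\rho-1)\le e^{-K^4}$. Hence $\mathbb Eh(z_{K-1})\ge P(\mu)-\eta\ge P(\mu)/2$.

Consider the test function

$$\phi(z)=z^{(1)}\min\{1,(D_K(z)-\rho)_+\}.$$

It is $L$-Lipschitz with $L=2+\rho+\lambda^{K/2}=e^{O(K)}$. If $h(z_{K-1})>0$ and $c|\xi_{K-1}|\le\rho-1$, the cutoff equals one at both $z_K$ and $\hat z_K$, so $\phi$ increases by $\tau h$. In every case it decreases by at most $L\tau h$. Since $\xi_{K-1}$ is independent of $z_{K-1}$,

$$\mathbb E\phi(\hat z_K)-\mathbb E\phi(z_K)\ge\tau(1-\eta-L\eta)\,\mathbb Eh\ge\tau P(\mu)/4.$$

Now let $(Z,\hat Z)$ be an optimal coupling of these two laws, with quadratic cost $W^2$. Both values of $\phi$ vanish if $D_K(Z)\le\rho-1$ and $|\hat Z-Z|\le1$. With $P_1=\mathbb P(D_K(z_K)>\rho-1)$, Cauchy–Schwarz gives

$$\tau P(\mu)/4\le L\big(W\sqrt{P_1}+W^2\big).$$

Since $P(\mu)\le P_1\le\min(1,\mathcal T)$, this yields $W^2\ge e^{-O(K)}P(\mu)^2/\min(1,\mathcal T)$. Returning to the original coordinates multiplies $W^2$ by $t_K=e^{-O(K)}$. $\square$

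## C. Extremal Distributions

For integers $k\ge0$, put

$$r_k=8\sqrt u\,\lambda^{(k-K+1)/2}.$$

Then $r_0\le1$, $r_k=r_0/\sqrt{t_k}$ and $r_{K-1}=8\sqrt u$. It suffices to give each construction in the smallest dimension claimed. Additional coordinates evolve independently and can only increase the distance to the support.

### C.1. Two Atoms

**Lemma C.1.** *Let $d=1$ and $0<\nu\le1$, and let $\mu$ be uniform on $\pm\nu r_0$. For $n\le K$,*

$$\mathbb P\big(|z_k|\le1\text{ for all }k\le n\big)\ge e^{-O(K)}/\mathcal E(r_n^2/2).$$

*For $\nu=1$, this gives $P(\mu)\ge e^{-\Lambda(u)-O(K)}$.*

*Proof.* Here $F_k(z)=\gamma z+\beta\nu r_k\tanh(\nu r_kz)$. So $|F_k(z)|\le G_k|z|$ with $G_k=1+ar_k^2$, and $\prod_{k<n}G_k\le\mathcal E(r_n^2/2)$.

For DDIM, use the event $|z_0|\le\prod_{k<n}G_k^{-1}$. For $c>0$, require $|z_k|\le1/G_k$ for $k<n$, and $|z_n|\le1$. Given the requirement at step $k$, we have $|F_k(z_k)|\le1$. The conditional density of $z_{k+1}$ on $[-1,1]$ is then bounded below by a positive constant. Multiplying the conditional probabilities proves the first claim. The second follows from (4) with $n=K$. $\square$

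### C.2. Prescribing the Denoiser at Each Step

For $n\ge0$, let $k_n$ be the least $k$ with $r_k\ge K^{20+n}$. Then $1\le k_0\le K-1$. Put

$$\bar k=\max(k,k_0),\qquad\nu_j=\sqrt{1-j/(2K)}.$$

A *program* assigns to each step $k<K$ a list $\mathcal P_k$ of at most $K^2$ *units* $(\mathbf v,\theta)\in\mathbb R^d\times\mathbb R$. The list is empty for $k\le k_0$, and

$$\sum_{\mathcal P_k}|\mathbf v|\le r_k/K^2,\qquad\sum_{\mathcal P_k}|\theta|\le r_k^2/K^2.$$

The program defines the maps

$$\tilde F_k(z)=\gamma z+\beta r_k\nu_{\bar k}\tanh\big(r_k\nu_{\bar k}z^{(\bar k)}\big)\mathbf e_{\bar k}+\beta\sum_{\mathcal P_k}\mathbf v\tanh\big(\langle\mathbf v,z\rangle-\theta\big).$$

We call the middle term the *main unit*.

**Lemma C.2** (Realizing a program). *Let $d\ge K$. For every program there is a finitely supported $\mu$ in the unit ball with the following property. Suppose a sequence $\tilde z_0=z_0,\dots,\tilde z_K$ satisfies*

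$$|\tilde z_{k+1}-\tilde F_k(\tilde z_k)-c\xi_k|\le e^{-K^3}\quad(k<K),\qquad|\tilde z_k|\le r_{\bar k}/K^2\quad(k\le K).\tag{12}$$

*Then the oracle sampler for $\mu$ has $D_k(z_k)\ge4\sqrt u$ for $k=K-1,K$.*

*Proof.* We use one family of atoms for each $j\in[k_0,K-1]$. For each choice of a sign $s_0$, and of a sign $s$ for every unit of $\mathcal P_j$, let

$$x=s_0\nu_j\mathbf e_j+r_j^{-1}\sum_{\mathcal P_j}s\,\mathbf v.$$

Then $\big||x|-\nu_j\big|\le K^{-2}$. In particular $|x|\le1$ and $\big||x|^2-\nu_j^2\big|\le2K^{-2}$. Place at $r_0x$ a mass proportional to

$$\pi_j\exp\Big(\tfrac12r_j^2\big(|x|^2-\nu_j^2\big)-\sum s\theta\Big),\qquad\text{where }\log\frac{\pi_j}{\pi_{j+1}}=\frac{\sqrt\lambda\,r_j^2}{4K}.$$

Coinciding atoms keep separate labels.

Fix $k<K$ and $|z|\le r_{\bar k}/K^2$. Up to a common constant, the posterior log-weight of an atom is

$$\ell_j+\tfrac12(r_j^2-r_k^2)\big(|x|^2-\nu_j^2\big)-\sum s\theta+r_k\langle x,z\rangle,\qquad\ell_j=\log\pi_j-\tfrac12r_k^2\nu_j^2.\tag{13}$$

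Each of the last three terms has absolute value at most $\max(r_j,r_{\bar k})^2/K^2$. The difference

$$\ell_j-\ell_{j+1}=\frac{\sqrt\lambda\,r_j^2-r_k^2}{4K}$$

is negative for $j<k$ and positive for $j\ge k$. Keeping only the largest difference between $j$ and $\bar k$ gives

$$\ell_{\bar k}-\ell_j\ge\frac{\sqrt\lambda-1}{4\lambda K}\max(r_j,r_{\bar k})^2\qquad(j\ne\bar k).$$

There are at most $K2^{K^2+1}$ atoms, and $r_{\bar k}\ge K^{20}$. So the posterior mass outside family $\bar k$ is at most $e^{-K^4}$.

Within family $\bar k$, the second term of (13) vanishes, because either $\bar k=k$ or $|x|=\nu_{k_0}$. The remaining expression is affine in the signs. The signs are therefore independent, and their means are the hyperbolic tangents in $\tilde F_k$. It follows that $|F_k(z)-\tilde F_k(z)|\le e^{-K^3}$.

By (12) and the Lipschitz bound on $F_k$, we get $|z_k-\tilde z_k|\le2KJ^Ke^{-K^3}\le1$. For $k=K-1,K$,

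$$D_k(z_k)\ge r_k\big(2^{-1/2}-2K^{-2}\big)-1\ge r_k/2\ge4\sqrt u.\qquad\square$$

In both applications $d\le K^2$, so the norm condition in (12) holds if every coordinate is at most $r_{\bar k}/K^3$ in absolute value. In both, coordinate $k_0$ follows the two-atom chain up to time $k_0+1$. By Lemma C.1 and $r_{k_0+1}\le\lambda K^{20}$, it stays in $[-1,1]$ until then with probability at least $e^{-O(K)}$. Call this event $E_0$.

### C.3. A New Direction at Every Step

**Lemma C.3.** *For $d\ge K$, some $\mu$ has $P(\mu)\ge e^{-\Lambda(u)/2-O(K\log K)}$.*

*Proof.* Take $d=K$ and the empty program, and let $\tilde z_{k+1}=\tilde F_k(\tilde z_k)+c\xi_k$. The coordinates of this chain are independent. A coordinate $j$ with $k_0<j<K$ evolves linearly except at step $j$. Thus $\tilde z_j^{(j)}$ is a centered Gaussian of variance at most $1+Kc^2$, and the event

$$E_j=\big\{|\tilde z_j^{(j)}|\le1/(K^4r_j)\big\}$$

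has probability at least $1/(K^5r_j)$. On $E_j$, the main unit moves this coordinate by at most $\beta r_j/K^4$. Moreover,

$$\sum_{k_0<j<K}\log r_j\le\sum_{i\ge0}\big(\log r_{K-1}-\tfrac i2\log\lambda\big)_+=\tfrac12\Lambda(u)+O(K).$$

So $E_0\cap\bigcap_jE_j$ has probability at least $e^{-\Lambda(u)/2-O(K\log K)}$.

Outside an event of probability $e^{-K^3}$, which is negligible in comparison, all coordinates of $z_0$ and of the $\xi_k$ are at most $K^2$ in absolute value. Their total linear contribution to any coordinate is then $O(K^3)$. Hence (12) holds, and Lemma C.2 applies. $\square$

### C.4. Narrowing the Coordinates under DDIM

**Lemma C.4.** *For DDIM and $d\ge K^2$, some $\mu$ has $P(\mu)\ge e^{-O(K\log K)}$.*

*Proof.* Take $d=K^2$. The program follows the compute, copy and uncompute pattern of reversible computation (Bennett, 1973).

*The program.* Stage $n\ge1$ occupies steps $k_n,k_n+1,k_n+2$. For large $K$ these blocks are disjoint and come after $k_0$. The stage acts on every coordinate $j$ with $k_n+2<j<K$. Each pair $(j,n)$ receives its own spare coordinate, of index at least $K$. At most $K^2/3$ spare coordinates are needed.

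Let $A=K^{10+n}$. In the plane of coordinate $j$ and its spare, use the following units, one for each $l\in\{-(K-2),-(K-4),\dots,K-2\}$.

| Step | $\mathbf v$ | $\theta$ |
|---|---|---|
| $k_n$ | $(A,\ 0)$ | $AK^{-n}l$ |
| $k_n+1$ | $(A,\ 3A)$ | $\beta A^2l$ |
| $k_n+2$ | $(-2A-K^{-n}/\beta,\ 3A)$ | $5\beta A^2l$ |

Since $A\le r_{k_n}/K^{10}$, this is a program. Define $\tilde z_k$ by iterating $\tilde F_k$ from $z_0$, with $\tanh$ replaced by $\operatorname{sign}$ in all units except the main one.

*One stage.* Call an integer $q$ a *digit* if $|q|\le K-3$ and $q\equiv K-1\pmod 2$. There are $K-2$ digits. Each satisfies $|q-l|\ge1$ for all $l$, and $\sum_l\operatorname{sign}(q-l)=q$.

Suppose the stage starts at $(x,x')$, where $x=(q+\eta)K^{-n}$, $|\eta|\le1-1/K$ and $|x'|\le K$. Direct substitution gives the following.

| Step | $\langle\mathbf v,z\rangle-\theta$ | State after the step |
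|---|---|---|
| $k_n$ | $K^{10}(q+\eta-l)$ | $(x+\beta Aq,\ x')$ |
| $k_n+1$ | $\beta A^2(q-l)+O(KA)$ | $(x+2\beta Aq,\ x'+3\beta Aq)$ |
| $k_n+2$ | $5\beta A^2(q-l)+O(KA)$ | $(\eta K^{-n},\ x'+6\beta Aq)$ |

Every argument has the sign of $q-l$ and absolute value at least $K^9$. Replacing $\tanh$ by $\operatorname{sign}$ therefore costs less than $e^{-K^3}$ per step. Both coordinates remain $O(KA)=O(r_{k_n}/K^9)$. The stage removes the leading digit of $x$.

*The initial event.* Suppose coordinate $j\in(k_0,K)$ takes part in $N\ge0$ stages. Then $k_N<j\le k_{N+1}+2$, so

$$K^{20+N}\le r_j\le\lambda^{3/2}K^{21+N}.$$

Let $E_j$ be the event that

$$z_0^{(j)}=\sum_{n=1}^Nq_nK^{-n}+\zeta\qquad\text{for some digits }q_n\text{ and some }|\zeta|\le\frac1{K^4r_j}.$$

This set consists of $(K-2)^N$ disjoint intervals inside $[-1,1]$. Since $N\le K$, its Gaussian measure is at least $K^{-26}$.

On $E_j$, the remainder at every stage satisfies

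$$|\eta|\le\frac{K-3}{K-1}+K^{-24}\le1-\frac1K.$$

So coordinate $j$ equals $\zeta$ when step $j$ begins, provided its spare coordinates start in $[-K,K]$. The main unit then moves it by at most $\beta r_j/K^4$, and it never moves again.

Intersect $E_0$, all the $E_j$, and the event that every remaining coordinate of $z_0$ lies in $[-K,K]$. These events are independent, and the last has probability at least $1/2$. The intersection has probability at least $e^{-O(K)}K^{-26K}$. On it (12) holds, and Lemma C.2 completes the proof. $\square$
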